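# The Price of Losing Duality: Optimal Round Complexity of Distributed Sum-of-Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual distributed methods save communication by solving local subproblems, but they need every local loss to be convex. Dual free methods need only the average of the losses to be convex. We determine how much communication this weaker assumption costs. For $G$-Lipschitz, $\rho$-weakly convex local losses with a convex average and regularization $\lambda$, the optimal number of rounds for error $\varepsilon$, in the worst case over the dimension and the number of workers, is
$$\Theta\left(\min\left\{\frac{G^2}{\lambda\varepsilon},\ \Big(1+\frac{\rho}{\lambda}\Big)^{1/4}\frac{G}{\sqrt{\lambda\varepsilon}}\right\}\right).$$
The upper bound is attained by a randomized dual method that sends one vector per worker per round. The lower bound holds for all randomized protocols, with unlimited local computation and messages of subexponential length. For general non-convex losses, it shows that no local solver improves on the subgradient method, which needs the square of the number of rounds that suffices for convex losses. The same gap holds for smooth losses until the linear convergence of accelerated gradient descent begins.

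## 1 Introduction

We study regularized loss minimization with data spread over $K$ workers:
$$\min_{w\in\mathbb R^d}P(w):=f(w)+\frac\lambda2\|w\|^2,\qquad f(w)=\frac1K\sum_{k=1}^Kf_k(w).\tag{1}$$
Only worker $k$ knows the $G$-Lipschitz loss $f_k$. In support vector machines and logistic regression, each $f_k$ is convex. Convexity can also appear only after averaging, as in shift-and-invert PCA [7] and in unbiased corrections for label noise [17]. We assume that $f$ is convex. We measure the non-convexity of the local losses by a number $\rho\in[0,\infty]$ such that every $f_k+\frac\rho2\|\cdot\|^2$ is convex.

For convex losses, CoCoA [10] lets workers solve local dual subproblems. Accelerated methods of this kind need $O(G/\sqrt{\lambda\varepsilon})$ rounds [14, 16]; see also [20, 25]. This is the square root of the $O(G^2/(\lambda\varepsilon))$ rounds used by the subgradient method. Arjevani and Shamir [2] proved it optimal among algorithms satisfying a linear span condition.

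Huo and Huang [9] pointed out that such methods do not apply to non-convex losses, and proposed a distributed version of dual free SDCA [21], which uses only gradients. Later work studied the number of gradient evaluations needed for smooth sums of non-convex losses [1, 26]. These results leave two questions about communication.

First, is the saving from local computation really lost without local convexity? Lower bounds for parallel optimization [6, 18] do not decide this. They restrict the algorithm to evaluating the objective at points, whereas a worker may inspect its whole loss. Lower bounds that allow local minimization [2, 24] use convex losses, so they cannot exceed the convex rate.

Second, what is the cost of a moderate amount of non-convexity? Wrapping a dual solver in Catalyst [15] multiplies the convex round bound by $(1+\rho/\lambda)^{1/2}$. We know of no earlier round lower bound that depends on $\rho$.

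In this paper, we answer both questions. Up to absolute constants, the optimal error after $N$ rounds is
$$\mathcal E(N):=\frac{G^2}{\lambda N}\min\left\{1,\ \frac{\sqrt{1+\rho/\lambda}}{N}\right\}.\tag{2}$$
Theorem 1 gives the upper bound and Theorem 2 gives the lower bound. Table 1 lists the consequences.

| Local losses (their average is convex) | Optimal error after $N$ rounds |
|---|---|
| Convex | $G^2/(\lambda N^2)$ |
| $\rho$-weakly convex, $N\ge\sqrt{1+\rho/\lambda}$ | $\sqrt{1+\rho/\lambda}\;G^2/(\lambda N^2)$ |
| Arbitrary | $G^2/(\lambda N)$ |
| $L$-smooth and convex, $N\le c\sqrt{L/\lambda}$ | $G^2/(\lambda N^2)$ |
| $L$-smooth, $N\le c\sqrt{L/\lambda}$ | $G^2/(\lambda N)$ |

*Table 1: All losses are $G$-Lipschitz. All entries are tight up to constants.*

The lower bound is the main contribution. Its difficulty is that the average must be exactly convex everywhere, while each worker holds a function with the same Lipschitz constant, up to a constant factor, and can search that function exhaustively. We hide a convex function inside every local loss, among exponentially many private decoys. At any given point only a small fraction of the workers are affected by their decoys, so the negative curvature is diluted in the average. The construction needs a number of workers and a dimension that are polynomial in $N$.

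## 2 Preliminary

Let $w^*$ minimize $P$ and let $P^*=P(w^*)$. Then $\|w^*\|\le G/\lambda$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c$ and $C$ denote positive absolute constants.

In an *$N$-round protocol with $B$-bit messages*, every worker sends $B$ bits in each round. A message may be any function of the worker's loss, all messages from earlier rounds, and shared randomness. The output $\hat w$ is a function of the messages and the randomness. The server holds no data, so this model allows it to broadcast anything for free.

### 2.1 Dual Free Subgradient Method

The subgradient method uses only the convexity of $f$. Randomly perturbing the query point ensures that all local gradients exist.

**Lemma 1.** *If each $f_k$ is $G$-Lipschitz and $f$ is convex, then $N$ rounds of the perturbed subgradient method give $\mathbb E P(\hat w)-P^*\le19G^2/(\lambda N)$. The messages have $O(d\log(2d))$ bits.*

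### 2.2 Accelerated Gradient Scheme

Let $\Phi$ be convex and $\ell$-smooth on a Euclidean space. Put $a_i=i/(4\ell)$ and $A_i=\sum_{j\le i}a_j=i(i+1)/(8\ell)$. Starting from $z_0=x_0$, iterate
$$y_i=\frac{A_{i-1}x_{i-1}+a_iz_{i-1}}{A_i},\qquad z_i=z_{i-1}-a_ig_i,\qquad x_i=\frac{A_{i-1}x_{i-1}+a_iz_i}{A_i},\tag{3}$$
where $g_i$ estimates $\nabla\Phi(y_i)$. The following bound is standard [13, 23].

**Lemma 2.** *Let $e_i=g_i-\nabla\Phi(y_i)$. For every $u$,*
$$A_n\Phi(x_n)\le\sum_{i\le n}a_i\big[\Phi(y_i)+\langle\nabla\Phi(y_i),u-y_i\rangle\big]+\tfrac12\|x_0-u\|^2+\sum_{i\le n}\big(a_i^2\|e_i\|^2-a_i\langle e_i,z_{i-1}-u\rangle\big).$$

Proofs of the lemmas are in the appendix.

## 3 Distributed Debiased Dual Method

Suppose $\rho<\infty$ and put $\mu=2\rho+\lambda$. For a center $y$, define
$$q_k(w)=f_k(w)+\frac\lambda2\|w\|^2+\frac\mu2\|w-y\|^2,\qquad q=\frac1K\sum_kq_k,\qquad M(y)=\min_wq(w).$$
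Each $q_k$ is $\mu/2$-strongly convex, so duality is available for this subproblem. Let $p(y)$ minimize $q$. The Moreau envelope $M$ is $\mu$-smooth and $\lambda/2$-strongly convex. It satisfies
$$M\le P,\qquad \min M=M(w^*)=P^*,\qquad \nabla M(y)=\mu(y-p(y)).$$

The server minimizes $M$, and the workers approximate $p(y)$. Solving every subproblem accurately is too expensive. We solve most of them roughly and remove the bias by occasionally running longer, so that the errors average out.

This is randomized multilevel Monte Carlo [4]. Its use for accelerating on a Moreau envelope is due to Asi et al. [3], whose inner solver is a stochastic gradient method. Our inner solver is dual, and the variance falls quadratically with its number of rounds.

### 3.1 Update Global Variable on Server

Let $\hat w_n(y)$ be the result of $n$ rounds of Algorithm 2 below. Draw $J\ge1$ with $\Pr(J=j)=2\cdot3^{-j}$, and define
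$$g_n(y)=\mu\big(y-\hat w_n(y)\big)+\frac{3^J\mu}{2}\big(\hat w_{2^{J-1}n}(y)-\hat w_{2^Jn}(y)\big).\tag{4}$$
One run of $2^Jn$ rounds provides all three points.

**Algorithm 1 (Server, budget of $N$ rounds).**

1. Set $t=\lceil\sqrt{128\mu/\lambda}\rceil$. If $\rho=\infty$ or $N<36t$, return the result of Lemma 1. Otherwise set $s_*=\lfloor\log_2(N/(18t))\rfloor$.
2. Draw in advance the $ts_*$ independent levels $J$ used in step 4. Redraw all of them until steps 3–5 fit in $N$ rounds.
3. Obtain $y^0$ from $t$ rounds of the method of Lemma 1.
4. For $s=1,\dots,s_*$, run $t$ iterations of (3) on $M$, with $\ell=\mu$, starting point $y^{s-1}$ and estimator $g_{2^s}$. Call the result $y^s$.
5. Return $\hat w_{2^{s_*}}(y^{s_*})$.

### 3.2 Update Local Variables on Worker

The workers run (3) on the dual of the consensus formulation of $\min q$. The weights $a_i,A_i$ are those for $\ell=2/\mu$.

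**Algorithm 2 (Worker $k$, given the center $y$).** Set $\alpha_k=z_k=0$. In round $i=1,2,\dots$:

1. Set $\beta_k=(A_{i-1}\alpha_k+a_iz_k)/A_i$.
2. Send $u_k^i=\arg\min_u\{q_k(u)-\langle\beta_k,u\rangle\}$, and receive $\bar u^i=\frac1K\sum_ku_k^i$.
3. Set $z_k\leftarrow z_k-a_i(u_k^i-\bar u^i)$, and then $\alpha_k\leftarrow(A_{i-1}\alpha_k+a_iz_k)/A_i$.

After $n$ rounds the server forms $\hat w_n(y)=A_n^{-1}\sum_{i\le n}a_i\bar u^i$. Every local problem in step 2 is strongly convex.

## 4 Convergence Analysis

**Assumption 1 (Lipschitz losses).** Every $f_k$ is $G$-Lipschitz on $\mathbb R^d$.

**Assumption 2 (Convex average).** The function $f$ is convex.

**Assumption 3 (Weak convexity).** Every $f_k+\frac\rho2\|\cdot\|^2$ is convex. For $\rho=\infty$, nothing is assumed.

### 4.1 Convex Subproblem

**Lemma 3.** *For every $y$ and $n\ge1$,*
$$q(\hat w_n(y))-M(y)\le\frac{8G^2}{\mu n^2},\qquad \mu\|\hat w_n(y)-p(y)\|\le\frac{4G}{n}.$$

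**Lemma 4.** *The estimator (4) uses $4n$ rounds in expectation. It satisfies $\mathbb Eg_n(y)=\nabla M(y)$ and $\mathbb E\|g_n(y)-\nabla M(y)\|^2\le216G^2/n^2$.*

### 4.2 Non-convex Case

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 uses at most $N$ rounds and satisfies $\mathbb EP(\hat w)-P^*\le C\,\mathcal E(N)$, for every $K$ and $d$.*

**Proof.** We have $t=\Theta(\sqrt{1+\rho/\lambda})$. If the algorithm stops in step 1, the claim is Lemma 1. Otherwise, first analyze it without redrawing in step 2.

Let $\delta_s=\mathbb EM(y^s)-P^*$ and $\Delta=108tG^2/\mu$. Since $t^2\ge128\mu/\lambda$, Lemma 1 gives $\delta_0\le19G^2/(\lambda t)\le\Delta$.

Apply Lemma 2 with $u=w^*$ and take expectations. We have $\sum_{i\le t}a_i^2\le a_tA_t$ and $\|y-w^*\|^2\le4(M(y)-P^*)/\lambda$. With Lemma 4, this gives
$$\delta_s\le\frac{16\mu}{\lambda t^2}\,\delta_{s-1}+\frac{t}{4\mu}\cdot\frac{216G^2}{4^s}\le\frac{\delta_{s-1}}8+\frac{\Delta}{2\cdot4^s}.$$
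By induction, $\delta_s\le\Delta4^{-s}$. Since $P\le q$, Lemma 3 bounds the expected error of the output by $2\Delta4^{-s_*}$.

The expected number of rounds is
$$t+\sum_{s=1}^{s_*}4t2^s+2^{s_*}\le9t2^{s_*}\le N/2.$$
Redrawing therefore conditions on an event of probability at least $1/2$. The error is nonnegative, so its expectation at most doubles. Finally, $2^{s_*}\ge N/(36t)$, and hence
$$\mathbb EP(\hat w)-P^*\le4\Delta\Big(\frac{36t}N\Big)^2=O\Big(\frac{tG^2}{\lambda N^2}\Big).\qquad\square$$

**Finite messages.** Rescale so that $G=\lambda=1$, and fix the levels $J$. Since $\mu\le N^2$ and $3^J\le N^2$, steps 4–5 are a composition of $O(N)$ linear maps and local solves whose Lipschitz constants and values at zero are polynomially bounded in $N$. All iterates therefore have norm $(2N)^{O(N)}$, and rounding errors are amplified by at most $(2N)^{O(N)}$. So Theorem 1 also holds with $O(N\log(2N)+\log d)$ bits per coordinate.

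## 5 Lower Bound

**Theorem 2.** *Let $N,B\ge1$, $G,\lambda>0$ and $\rho\in[0,\infty]$. Suppose that*
$$K\ge CN^5,\qquad d\ge CK^2N^2(N\log K+\log B).$$
*For every randomized $N$-round protocol with $B$-bit messages, there are losses satisfying Assumptions 1–3 such that*
$$\Pr\big(P(\hat w)-P^*\ge c\,\mathcal E(N)\big)\ge0.9.$$
*These losses are also $C\lambda N^2$-smooth.*

The dimension depends only logarithmically on $B$. Thus the theorem covers messages of any polynomial length in $d$, including Hessians and large batches of gradients.

The hard function is a maximum of $S$ pieces with decreasing offsets, as in Nemirovski's construction [18]. Each piece contains a chain of $H$ hidden vectors, which must be found one at a time, as in pointer chasing [19]. The chains are convex. Non-convexity is used only to hide the start of each chain, which keeps $\rho$ small.

### 5.1 Hard Instance

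Fix integers $1\le S\le N$ and $H\ge2$ such that $T=SH$ satisfies $N<T\le3N$. We work in normalized units and rescale at the end. Put
$$R=28S^{3/2}H,\qquad\lambda_0=\frac S{R^2}=\frac1{784T^2},\qquad Q=10^4NB(5K)^{2N}.$$
Write $w=(w_{[1]},\dots,w_{[T]})$ with blocks in $\mathbb R^{d_0}$, where $d_0>K$ is a power of two. *Stage* $i\in\{1,\dots,S\}$ consists of the blocks from $j_i=(i-1)H+1$ to $iH$. Let $m_j=H$ if $j$ is the first or last block of a stage, and $m_j=\sqrt H$ otherwise.

**Hidden vectors.** Draw $v_1,\dots,v_T$ independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. Fix mutually orthogonal sign vectors $\chi_1,\dots,\chi_K\in\{\pm1\}^{d_0}$, each with sum zero, by taking rows of a Hadamard matrix. With $\odot$ denoting the entrywise product, define
$$a^k(v)=v+\chi_k\odot v,\qquad b^k(v)=v-\chi_k\odot v,\qquad\xi_{k,j}=\chi_k\odot v_j.$$
The *halves* $a^k(v)$ and $b^k(v)$ have disjoint supports and norm $\sqrt2$, and each has inner product $1$ with $v$. For uniform $v$ they are independent, and together they determine $v$. For each $j$, the vectors $v_j,\xi_{1,j},\dots,\xi_{K,j}$ are orthonormal.

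**Data of worker $k$.** Take a complete $Q$-ary tree with levels $1,\dots,T$. A node $\nu$ at level $j$ carries a vector $a_\nu$ in block $j$. If $j\ge2$, it also carries a vector $b_\nu$ in block $j-1$. Choose a uniformly random path $\nu_1,\dots,\nu_T$ from the root to a leaf, and plant
$$a_{\nu_j}=a^k(v_j),\qquad b_{\nu_j}=b^k(v_{j-1}).$$
All other nodes are *decoys*. Their vectors are drawn independently from the same marginal distributions. Paths and decoys are independent across workers. Worker $k$ receives its labeled tree, but not the path.

Let $\mathcal G$ be the following event. In every block $j$, each decoy vector has inner product at most $1/K$ in absolute value with every other decoy vector of any worker, and with all of $v_j$, $\xi_{k,j}$ and $a^k(v_j)$, for $1\le k\le K$.

By Hoeffding's inequality, each of these at most $(5KQ^T)^2$ conditions fails with probability at most $2\exp(-d_0/(16K^2))$. Thus $\Pr(\mathcal G)\ge0.99$ for some $d_0=O(K^2T\log Q)$. The dimension $Td_0$ is within the bound of Theorem 2. The losses ignore any further coordinates.

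**Loss of worker $k$.** For a node $\nu$ at level $j$, put
$$\hat a_\nu(w)=\frac{\langle a_\nu,w_{[j]}\rangle}{m_j},\qquad\hat b_\nu(w)=\frac{\langle b_\nu,w_{[j-1]}\rangle}{m_{j-1}}.$$
For the root, set $\hat b_\nu\equiv2$. The nodes at level $j_i$ are the *sources* of stage $i$. For such a source, define the seminorm
$$\Lambda_\nu(w)=\max_\pi\Big(H\sum_{\nu'\in\pi\setminus\{\nu\}}\big(\hat b_{\nu'}(w)-\hat a_{\nu'}(w)\big)^2\Big)^{1/2},$$
where $\pi$ ranges over the downward paths from $\nu$ to level $iH$. Since $m_j\ge\sqrt H$, we have $\Lambda_\nu(w)^2\le8\|w\|^2$.

We use the following scalar functions.

- The Huber function is $h(t)=t^2/2$ for $0\le t\le1$ and $h(t)=t-1/2$ for $t\ge1$.
- The soft threshold is $\sigma(t)=h((t-1)_+)-h((-t-1)_+)$.
- Its remainder is $r(t)=t-\sigma(t)$. Thus $r(t)=t$ on $[-1,1]$, and $|r|\le3/2$ everywhere.
- The gate $\psi$ is a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,1]$ and to $3$ on $[2,\infty)$.

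Let $\mathcal C_i=\{w:\hat a_\nu(w)\le1\text{ for all sources }\nu\text{ of stage }i\}$. Define
$$Y_i(w)=h\Big(\tfrac{\sqrt2}H\operatorname{dist}(w,\mathcal C_i)\Big)-h\Big(\tfrac{\sqrt2}H\operatorname{dist}(-w,\mathcal C_i)\Big),$$
$$F_i=-8i-Y_i+\max_{\nu\text{ source of stage }i}\Big[\max\big\{\Lambda_\nu,\ \psi(\hat b_\nu),\ \psi(-\hat a_\nu)\big\}-r(\hat a_\nu)\Big],\qquad U_k=\max_{i\le S}F_i.\tag{5}$$

At a source, $\hat a_\nu$ and $\hat b_\nu$ have gradients of norm at most $\sqrt2/H$. Together with Lemma 8(b), this shows that $Y_i$, $\psi(\hat b_\nu)$, $\psi(-\hat a_\nu)$ and $r(\hat a_\nu)$ are $O(1)$-Lipschitz and $O(H^{-2})$-smooth. Taking maxima preserves Lipschitz and weak convexity bounds. Hence, for an absolute constant $C_1\ge4$, the function $U_k$ is $C_1$-Lipschitz and $C_1H^{-2}$-weakly convex. Also $U_k(0)\le0$.

We finish by adding a cone, smoothing locally as in [8], and adding a small convex term:
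$$V_k(w)=\max\big\{U_k(w),\ -16S+2C_1(\|w\|-R)_+\big\},$$
$$E_k(w)=\min_u\big\{V_k(u)+10C_1^2\|u-w\|^2\big\},\qquad f_k(w)=E_k(w)+25R^2\lambda_0\,h\Big(\frac{\|w\|}{5R}\Big).\tag{6}$$
The last term is convex and equals $\frac{\lambda_0}2\|w\|^2$ for $\|w\|\le5R$. By Lemma 8, the minimizer defining $E_k(w)$ is within $1/10$ of $w$, and $V_k-1/10\le E_k\le V_k$. The same lemma shows that
$$f_k\text{ is }O(1)\text{-Lipschitz, }O(1)\text{-smooth and }2C_1H^{-2}\text{-weakly convex.}\tag{7}$$

Stage 1 has a single source, the root $\nu$. There $Y_1=\sigma(\hat a_\nu)$, so $F_1=-8-\hat a_\nu+\max\{\Lambda_\nu,3\}$. Therefore $f_k$ is convex when $S=1$.

### 5.2 Convexity of the Average

Let $\mathcal P_{k,j}$ consist of $\xi_{k,j}$ and all decoy vectors of worker $k$ in block $j$. The seminorm
$$p_k(w)=\Big(\sum_{j=1}^T\max_{e\in\mathcal P_{k,j}}\langle e,w_{[j]}\rangle^2\Big)^{1/2}$$
is $\sqrt2$-Lipschitz. It measures how much $w$ points in directions private to worker $k$. Using the planted path of that worker, define the convex functions
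$$F_i^0=-8i-\hat a_{\nu_{j_i}}+\max\{\Lambda_{\nu_{j_i}},3\},\qquad U_k^0=\max_{i\le S}F_i^0.$$

**Lemma 5.** *On $\mathcal G$, if $\|w\|\le5R$ and $p_k(w)\le1/2$, then $U_k(w)=U_k^0(w)$. If in addition $\langle v_T,w_{[T]}\rangle\le1$, then $U_k(w)\ge-8S-2$.*

The private directions of different workers are almost orthogonal. Lemma 5 therefore applies to almost all workers at each point of the ball, which gives the next lemma.

**Lemma 6.** *On $\mathcal G$, the average $f$ of the losses (6) has the following properties.*

*(a) It is convex on the whole space.*

*(b) There is a point $w^\circ$ with $f(w^\circ)+\frac{\lambda_0}2\|w^\circ\|^2\le-15S$.*

*(c) We have $f(w)\ge-11S$ whenever $\|w\|>4R$ or $\langle v_T,w_{[T]}\rangle\le1$.*

### 5.3 Number of Rounds

A worker cannot follow its planted path alone, because $a^k(v_j)$ is independent of $b^k(v_j)$. Once $v_j$ is public, every worker can locate its next node and send its half of $v_{j+1}$. The next lemma shows that no protocol advances faster than this.

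**Lemma 7.** *For every deterministic $N$-round protocol with $B$-bit messages, the joint law of $v_T$ and the transcript is within total variation distance $0.01$ of a law in which $v_T$ is uniform and independent of the transcript.*

**Proof of Theorem 2.** Fix the randomness of the protocol. If $\hat w$ is independent of $v_T$, Chebyshev's inequality gives
$$\Pr\big(\|\hat w\|\le4R\text{ and }\langle v_T,\hat w_{[T]}\rangle>1\big)\le16R^2/d_0\le0.01,$$
because $d_0>K\ge CN^5$ and $R^2=O(N^3)$.

By Lemmas 6 and 7, with probability at least $0.97$, the event $\mathcal G$ holds and the output has error at least $4S$ for problem (1) with regularization $\lambda_0$. Average over the randomness of the protocol. Then some fixed instance in $\mathcal G$ forces this error with probability at least $0.9$.

Let $G_0=O(1)$ be the Lipschitz constant in (7). Replace $f_k(w)$ by $\theta f_k(w/\zeta)$, where $\theta G_0/\zeta=G$ and $\theta\lambda_0/\zeta^2=\lambda$. The error bound becomes
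$$4S\theta=\frac{4S\lambda_0G^2}{G_0^2\lambda}=\Omega\Big(\frac{G^2S}{\lambda T^2}\Big).\tag{8}$$
The rescaled losses are $G$-Lipschitz and $O(\lambda T^2)$-smooth. They are $C_2\lambda S^2$-weakly convex for an absolute constant $C_2$, and convex if $S=1$. Choose
$$S=\max\Big\{1,\ \min\big\{N,\lfloor\sqrt{\rho/(C_2\lambda)}\rfloor\big\}\Big\},\qquad H=\Big\lceil\frac{N+1}S\Big\rceil.$$
Then $H\ge2$, $N<T\le3N$, and Assumption 3 holds. Since $S=\Omega(\min\{N,\sqrt{1+\rho/\lambda}\})$, the bound (8) is $\Omega(\mathcal E(N))$. $\square$

Theorems 1 and 2 give Table 1. For its last two rows, take $\rho=0$ and $\rho=\infty$, and note that the hard losses are $L$-smooth when $N\le c\sqrt{L/\lambda}$. Inverting (2) gives the round complexity.

**Corollary 1.** *Allow messages of polynomial length, and take the worst case over $K$ and $d$ under Assumptions 1–3.*

*(a) For $\varepsilon\le cG^2/\lambda$, the optimal number of rounds for expected error $\varepsilon$ in problem (1) is*
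$$\Theta\left(\min\left\{\frac{G^2}{\lambda\varepsilon},\ \Big(1+\frac\rho\lambda\Big)^{1/4}\frac G{\sqrt{\lambda\varepsilon}}\right\}\right).$$

*(b) Suppose $f$ has a minimizer of norm at most $W$, and $\varepsilon\le cGW$. The optimal number of rounds for minimizing $f$ itself to expected error $\varepsilon$ is*
$$\Theta\left(\min\left\{\frac{G^2W^2}{\varepsilon^2},\ \Big(1+\frac{\rho W^2}\varepsilon\Big)^{1/4}\frac{GW}\varepsilon\right\}\right).$$

**Proof.** Part (a) follows from the two theorems. For the upper bound in (b), solve (1) with $\lambda=\varepsilon/W^2$ to error $\varepsilon/2$.

For the lower bound in (b), take $\lambda=8\varepsilon/W^2$ and any $N$ for which (8) is at least $2\varepsilon$. Decrease the Lipschitz constant used in the rescaling until $4S\theta=2\varepsilon$. By Lemma 6, the error bound (8) also holds for $f$. The same lemma shows that $f$ has a minimizer of squared norm at most $16R^2\zeta^2=16S\theta/\lambda=W^2$. $\square$

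Without regularization, the number of rounds thus grows like $\varepsilon^{-1}$ for convex losses, like $\varepsilon^{-5/4}$ for every fixed $0<\rho<\infty$, and like $\varepsilon^{-2}$ for arbitrary Lipschitz losses.

## 6 Conclusion

We determined, up to constants, the round complexity of minimizing a convex average of non-convex Lipschitz losses. Weak convexity costs a factor $(1+\rho/\lambda)^{1/4}$ over the convex case, until the rate of the subgradient method is reached. Beyond that point, unlimited local computation gives no improvement in the worst case.

Our lower bound uses polynomially many workers, and losses with very long descriptions. Some such length is necessary, since a loss that fits in one message can be sent to the server. We do not know the optimal rate for a fixed number of workers, or whether a deterministic method can attain (2).

## Appendix

### Proof of Lemma 1

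We use the following result of [12]. For a $\lambda$-strongly convex objective on a closed convex set, with unbiased subgradients of second moment at most $V^2$, the projected stochastic subgradient method with weighted averaging has expected error at most $2V^2/(\lambda(N+1))$ after $N$ steps.

Let $z$ be uniform in the ball of radius $G/(\lambda N)$, and put $\tilde f(w)=\mathbb Ef(w+z)$. Then $\tilde f$ is convex and $f\le\tilde f\le f+G^2/(\lambda N)$. By Rademacher's theorem, every $f_k$ is almost surely differentiable at $w+z$. The average of these gradients is an unbiased estimate of $\nabla\tilde f(w)$.

Each worker rounds its gradient, without bias, to a grid of mesh $G/\sqrt d$. This increases the norm by at most $G$. Apply the cited result to $\tilde f+\frac\lambda2\|\cdot\|^2$ on the ball of radius $G/\lambda$, with $V=3G$. The total error is at most $(18+1)G^2/(\lambda N)$. $\square$

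### Proof of Lemma 2

We have $x_i-y_i=(a_i/A_i)(z_i-z_{i-1})$ and $\ell a_i^2/A_i\le1/2$. Smoothness at $y_i$, followed by convexity, gives
$$A_i\Phi(x_i)\le A_{i-1}\Phi(x_{i-1})+a_i\big[\Phi(y_i)+\langle\nabla\Phi(y_i),z_i-y_i\rangle\big]+\tfrac14\|z_i-z_{i-1}\|^2.$$
The update of $z_i$ and Young's inequality give
$$a_i\langle g_i,z_i-u\rangle=\tfrac12\|z_{i-1}-u\|^2-\tfrac12\|z_i-u\|^2-\tfrac12\|z_i-z_{i-1}\|^2,$$
$$-a_i\langle e_i,z_i-u\rangle\le-a_i\langle e_i,z_{i-1}-u\rangle+a_i^2\|e_i\|^2+\tfrac14\|z_i-z_{i-1}\|^2.$$
In the first inequality, write $z_i-y_i=(u-y_i)+(z_i-u)$ and $\nabla\Phi(y_i)=g_i-e_i$. Substitute the last two relations and sum over $i$. $\square$

### Proof of Lemma 3

Equip $(\mathbb R^d)^K$ with the inner product $\frac1K\sum_k\langle\alpha_k,\beta_k\rangle$. Let $\Pi$ be the orthogonal projection onto $\mathcal V=\{\alpha:\sum_k\alpha_k=0\}$. Put
$$\mathbf q(u)=\frac1K\sum_kq_k(u_k),\qquad D(\alpha)=\max_u\{\langle\alpha,u\rangle-\mathbf q(u)\}\quad(\alpha\in\mathcal V).$$
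The function $D$ is convex and $2/\mu$-smooth. Its gradient on $\mathcal V$ is the projection of the maximizer. Thus Algorithm 2 is scheme (3) for $D$, with exact gradients. Taking all $u_k=p(y)$ shows that $D\ge-M(y)$ on $\mathcal V$.

The linearization of $D$ at the $i$-th query is $\alpha\mapsto\langle\alpha,u^i\rangle-\mathbf q(u^i)$. Let $\hat u=A_n^{-1}\sum_ia_iu^i$. Lemma 2 and the convexity of $\mathbf q$ give, for every $\alpha\in\mathcal V$,
$$\mathbf q(\hat u)-\langle\alpha,\hat u\rangle-M(y)\le\frac{\|\alpha\|^2}{2A_n}.$$
Choose $\alpha=-G\,\Pi\hat u/\|\Pi\hat u\|$, or $\alpha=0$ if $\Pi\hat u=0$.

The mean of the components of $\hat u$ is $\hat w_n$. Apply the Lipschitz bound to each $f_k$ and Jensen's inequality to the common quadratic part. This gives $q(\hat w_n)\le\mathbf q(\hat u)+G\|\Pi\hat u\|$. Therefore
$$q(\hat w_n)-M(y)\le\frac{G^2}{2A_n}\le\frac{8G^2}{\mu n^2}.$$
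The second claim follows because $q$ is $\mu$-strongly convex by Assumption 2. $\square$

### Proof of Lemma 4

The expected number of rounds is $\sum_{j\ge1}2\cdot3^{-j}2^jn=4n$. The expectation of (4) telescopes to $\mu(y-p(y))$, since $\hat w_m\to p(y)$.

By Lemma 3, $\mu\|\hat w_{2^{j-1}n}-\hat w_{2^jn}\|\le12G/(2^jn)$. Only the second term of (4) is random, so the variance is at most
$$\sum_{j\ge1}\frac{3^j}2\cdot\frac{144G^2}{4^jn^2}=\frac{216G^2}{n^2}.\qquad\square$$

### Proof of Lemma 5

All functions are evaluated at $w$.

*Decoys are small.* Every decoy $\nu$ has $|\hat a_\nu|,|\hat b_\nu|\le p_k\le1/2$. On any downward path, the decoy nodes satisfy
$$H\sum_\nu(\hat b_\nu-\hat a_\nu)^2\le2H\sum_\nu(\hat b_\nu^2+\hat a_\nu^2)\le4p_k^2\le1.\tag{9}$$
All descendants of a decoy are decoys. So a decoy source has $\Lambda_\nu\le1$, and its bracket in (5) is at most $3/2$.

*The planted chain.* Put $x_j=\langle a^k(v_j),w_{[j]}\rangle/m_j$ and $x_j'=\langle b^k(v_j),w_{[j]}\rangle/m_j$. Then
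$$x_{j_i}-x'_{iH}=\sum_{j=j_i}^{iH}(x_j-x'_j)+\sum_{j=j_i+1}^{iH}(x'_{j-1}-x_j).$$
We have $x_j-x'_j=2\langle\xi_{k,j},w_{[j]}\rangle/m_j$. By Cauchy–Schwarz, the first sum is at most $2p_k\le1$, and the second is at most $\Lambda_{\nu_{j_i}}$. Hence
$$F_i^0\ge-8i-x'_{iH}-1.\tag{10}$$

*The value of $Y_i$.* Fix $i$ and let $\nu=\nu_{j_i}$ be the planted source. If $\hat a_\nu\le1$, then $w\in\mathcal C_i$. Otherwise, project $w$ onto the halfspace $\{\hat a_\nu\le1\}$. This subtracts $\gamma a_\nu$ from block $j_i$, with $0\le\gamma\le\|w\|\le5R\le K$.

On $\mathcal G$, the projection changes $\hat a_{\nu'}$ by at most $1/H\le1/2$ for each decoy source $\nu'$. The projected point therefore lies in $\mathcal C_i$. In both cases,
$$\operatorname{dist}(w,\mathcal C_i)=\tfrac H{\sqrt2}(\hat a_\nu-1)_+.$$
The same argument applies to $-w$, so $Y_i=\sigma(\hat a_\nu)=\hat a_\nu-r(\hat a_\nu)$.

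*Comparing $F_i$ with $F_i^0$.* The planted source contributes to the maximum defining $F_i$ the value
$$-8i-\hat a_\nu+\max\{\Lambda_\nu,\psi(\hat b_\nu),\psi(-\hat a_\nu)\}.$$
Each decoy source contributes at most $-8i-\hat a_\nu+r(\hat a_\nu)+3/2\le-8i-\hat a_\nu+3$. Thus $F_i\le F_i^0$. Equality holds if $\Lambda_\nu\ge3$, or $\hat b_\nu\ge2$, or $\hat a_\nu\le-2$.

Suppose none of these conditions holds. Then $i\ge2$ and $x'_{(i-1)H}=\hat b_\nu<2$. By (10),
$$F_i^0<-8i+5<F^0_{i-1}.$$
So every index that maximizes $F_i^0$ has $F_i=F_i^0$. This proves $U_k=U_k^0$.

Finally, if $\langle v_T,w_{[T]}\rangle\le1$, then $x'_T\le(1+p_k)/H\le1$. Now (10) with $i=S$ gives $U_k\ge-8S-2$. $\square$

### Proof of Lemma 6

In a fixed block $j$, choose one vector from each $\mathcal P_{k,j}$. On $\mathcal G$, their Gram matrix has diagonal entries at most $2$ and off-diagonal entries at most $1/K$ in absolute value. Its norm is therefore at most $3$. Choosing the maximizing vectors and summing over the blocks gives
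$$\sum_kp_k(w)^2\le3\|w\|^2.$$

Call worker $k$ *bad at $w$* if $p_k(w)>1/4$. For $\|w\|\le4R$, the fraction of bad workers is at most $\eta=768R^2/K$. Since $S^5H^2\le9N^5$, a large enough constant in $K\ge CN^5$ ensures
$$\eta\cdot2C_1H^{-2}\le\lambda_0.\tag{11}$$
In particular, $\eta\le10^{-3}$.

We also have $U_k(w)\le C_1\|w\|$ and $C_1R\ge16S$. So for $\|w\|\ge3R$, every $V_k$ equals the convex function $-16S+2C_1(\|w\|-R)_+$.

(a) Let $\|w\|\le4R$, and suppose $k$ is not bad at $w$. Then $p_k\le1/2$ on the ball of radius $1/6$ around $w$. By Lemma 5, $V_k$ agrees on this ball with the convex, $2C_1$-Lipschitz function obtained by replacing $U_k$ with $U_k^0$.

For both functions, the minimizer in the envelope lies within $1/10$ of its argument. Their envelopes therefore agree on the ball of radius $1/15$ around $w$, and $E_k$ is convex there.

For bad workers, $E_k$ is $2C_1H^{-2}$-weakly convex. By (11), the average of all the $E_k$ is $\lambda_0$-weakly convex on this smaller ball. The last term of (6) equals $\frac{\lambda_0}2\|\cdot\|^2$ there, so $f$ is convex near $w$.

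If $\|w\|>4R$, the same locality argument shows that every $E_k$ is convex near $w$. Thus $f$ is locally convex everywhere, and hence convex.

(b) Put $w^\circ_{[j]}=16Sm_jv_j$. Since $\sum_jm_j^2\le3SH^2$, we have $\|w^\circ\|\le R$. On $\mathcal G$, $p_k(w^\circ)\le R/K\le1/2$ for every $k$.

At $w^\circ$, every planted linear form equals $16S$. The planted differences in $\Lambda_{\nu_{j_i}}$ vanish, and (9) gives $\Lambda_{\nu_{j_i}}\le1$. By Lemma 5, $U_k(w^\circ)=-16S-5$, so $V_k(w^\circ)=-16S$. Therefore
$$f(w^\circ)+\tfrac{\lambda_0}2\|w^\circ\|^2\le-16S+\lambda_0R^2=-15S.$$

(c) If $\|w\|>4R$, then $f(w)\ge-16S+6C_1R-1/10>0$.

Now let $\|w\|\le4R$ and $\langle v_T,w_{[T]}\rangle\le1$. Workers that are not bad have $V_k(w)\ge-8S-2$ by Lemma 5. Bad workers have $V_k(w)\ge-16S$. Hence
$$f(w)\ge-8S-2-8S\eta-\tfrac1{10}\ge-11S.\qquad\square$$

### Proof of Lemma 7

The reduction to one worker in Step 1 is a total variation version of the cut-and-paste arguments in [5, 11]. Step 3 uses the random-index argument familiar from [19, 22]. We allow each worker to use its whole tree.

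Write $v=(v_1,\dots,v_T)$. Say that a worker has *depth* $j$ if only $\nu_1,\dots,\nu_j$ are planted and all its other nodes are decoys. Its tree then depends on $v$ only through $v_1,\dots,v_j$. In the real instance, all depths are $T$. Given $v$, the trees are independent.

For depths $\tau=(\tau_1,\dots,\tau_K)$, let $\Pi_t(\tau)$ be the law, given $v$, of the transcript $Z_t$ of the first $t$ rounds. Define
$$\epsilon_t=\max_{\tau:\ \text{all }\tau_k\ge t}\mathbb E_v\operatorname{TV}\big(\Pi_t(\tau),\Pi_t(t,\dots,t)\big).$$
Then $\epsilon_0=0$. We prove that, for $1\le t\le N$,
$$\epsilon_t\le K\big(4\epsilon_{t-1}+\sqrt{NB/Q}\big).\tag{12}$$

*Step 1: change one worker at a time.* The inputs that produce a given transcript form a product set. Its probability is therefore a product of one factor for each worker.

On the support of $\Pi_t(t,\dots,t)$, let $\varrho_k$ be the ratio of worker $k$'s factor at depth $\tau_k$ to its factor at depth $t$. With expectations taken under $\Pi_t(t,\dots,t)$,
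$$\operatorname{TV}\big(\Pi_t(\tau),\Pi_t(t,\dots,t)\big)=\mathbb E\Big(1-\prod_k\varrho_k\Big)_+\le\sum_k\mathbb E(1-\varrho_k)_+.$$
The $k$-th term is exactly the total variation distance when only worker $k$ changes its depth from $t$ to $j:=\tau_k$. Fix $k$. We may assume $j>t$.

*Step 2: lower the other depths.* Let $Z'$ consist of $Z_{t-1}$ and worker $k$'s message in round $t$. Let $\Gamma(j,i)$ be its law, given $v$, when worker $k$ has depth $j$ and all others have depth $i$.

By the product structure, the conditional law of $Z_t$ given $Z'$ does not depend on worker $k$'s depth. So the $k$-th term is at most $\operatorname{TV}(\Gamma(j,t),\Gamma(t,t))$.

Similarly, the conditional law of $Z'$ given $Z_{t-1}$ does not depend on the other workers' depths. By the triangle inequality for the laws of $Z_{t-1}$,
$$\mathbb E_v\operatorname{TV}\big(\Gamma(j,t),\Gamma(j,t-1)\big)\le2\epsilon_{t-1}.$$
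The same bound holds with $t$ in place of $j$. It remains to show
$$\mathbb E_v\operatorname{TV}\big(\Gamma(j,t-1),\Gamma(t,t-1)\big)\le\sqrt{NB/Q}.\tag{13}$$

*Step 3: the next planted node is hidden.* The left side of (13) is the distance between the two joint laws of $(v,Z')$. Let $\mathcal O$ consist of $v_1,\dots,v_{t-1}$, the half $a^k(v_t)$, the nodes $\nu_1,\dots,\nu_t$ of worker $k$, and the trees of all other workers.

Those trees have depth $t-1$. So the halves $b^k(v_t),a^k(v_{t+1}),b^k(v_{t+1}),\dots$ are mutually independent and independent of $\mathcal O$. It follows that, given $\mathcal O$, in both experiments, worker $k$'s labels outside $\nu_1,\dots,\nu_t$ are independent draws from the decoy distributions. They are also independent of the rest of its path. In particular, $(\mathcal O,Z')$ has the same law in both experiments.

Let $X$ be the list of labels on $\nu_{t+1},\dots,\nu_j$. At depth $j$, the vector $v$ is assembled from $\mathcal O$, $X$ and fresh independent halves. At depth $t$, it is assembled in the same way, with $X$ replaced by an independent copy. Since $X$ is independent of $\mathcal O$, data processing and Pinsker's inequality bound the left side of (13) by $\sqrt{I(X;Z'\mid\mathcal O)}$, with information measured in bits.

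Let $X^{(1)},\dots,X^{(Q)}$ be the labeled subtrees rooted at the children of $\nu_t$. They are independent given $\mathcal O$. The list $X$ is read from one of them, along a uniformly random path that is independent of the labels and of $Z'$. Given $\mathcal O$, the variable $Z'$ is determined by the at most $NB$ bits sent by worker $k$. Thus
$$I(X;Z'\mid\mathcal O)\le\frac1Q\sum_{i=1}^QI(X^{(i)};Z'\mid\mathcal O)\le\frac1Q\,I(X^{(1)},\dots,X^{(Q)};Z'\mid\mathcal O)\le\frac{NB}Q.$$
This proves (13), and hence (12).

Iterating (12) gives $\epsilon_N\le(5K)^N\sqrt{NB/Q}=0.01$. When all depths equal $N<T$, the transcript is independent of $v_T$. $\square$

### Extra Lemma

We use the following standard facts about Moreau envelopes.

**Lemma 8.** *(a) Let $V$ be $G$-Lipschitz and $\rho$-weakly convex, let $\ell\ge2\rho$ be positive, and put $E(w)=\min_u\{V(u)+\frac\ell2\|u-w\|^2\}$. The minimizer is unique and lies within $G/\ell$ of $w$. The function $E$ is $G$-Lipschitz, $\ell$-smooth and $2\rho$-weakly convex, and $V-G^2/(2\ell)\le E\le V$.*

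*(b) Let $\mathcal C$ be nonempty, closed and convex, and let $\gamma>0$. Then $h(\gamma\operatorname{dist}(\cdot,\mathcal C))$ is the envelope in (a) of $\gamma\operatorname{dist}(\cdot,\mathcal C)$ with $\ell=\gamma^2$. It is therefore convex, $\gamma$-Lipschitz and $\gamma^2$-smooth.*
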